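# THE SIZE OF NETWORKS YIELDING LINEAR PROGRAMMING GAMES: ONE COMMODITY VERSUS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalai and Zemel showed that a broad class of linear programs, including many generalized network problems, yields totally balanced games. We ask which network problems can express the whole class concisely. Two commodities suffice: every such game with rational data and finite values is, up to an additive game, generated by a two-commodity network of polynomial size. Our main result is that one commodity does not suffice. We exhibit a linear programming game with $\nu$ players and $\nu$ variables which has the following property. If a single-commodity network with $m$ arcs and $d$ side constraints merely ranks the profitable coalitions above the worthless ones, then $d+\log m=\Omega(\nu^{1/30})$. The network may have public arcs and arbitrary real capacities, costs and gains. As usual, a coalition operates it with the arcs of the absent players deleted.

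## INTRODUCTION

An analyst who must divide the profits of a jointly owned system has good reasons to describe that system as a network. Network problems have fast algorithms, their dual prices are easy to interpret, and a system need not look like a network in order to be expressible as one. Assignment, scheduling and inventory problems all become flow problems once suitable artificial nodes and arcs are added. It is natural to ask how far such reformulations can go.

Kalai and Zemel [12] provide a setting for this question. They consider linear programs whose variables belong to different players. They show that the resulting games are totally balanced, and that a core allocation can be read off a dual solution without listing the coalitions. Their class contains the maximum flow problem and five named extensions of it: costs on arcs, several sources and sinks, gains and losses, several commodities, and production nodes.

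As their Remark 2 indicates, none of these extensions produces a new game. Up to an additive game, every totally balanced game already arises from a maximum flow problem [13]. The network which shows this is exponentially large, however, and the dual solution is useful only when the program is small. What the extensions can offer is therefore brevity. Which of them can express every linear programming game at polynomial cost?

We answer this question for all five. Either of the last two is enough by itself, for games with rational data and finite values and up to an additive game (Theorem 1). The first three are not enough even in combination. For a simple staffing game, every single-commodity network needs exponentially many arcs, meaning $2^{\nu^{\Omega(1)}}$ for $\nu$ players (Theorem 2).

The main result, Theorem 3, is that this failure persists under very generous rules. The network may use arbitrary real numbers, arcs which are free to all, and a small power of $\nu$ arbitrary side constraints. It need not even approximate the values of the game. It is only asked to give every profitable coalition a higher value than every worthless one, by a margin as small as we please. This last freedom is the main difficulty, since a network can carry a huge background flow and record its answer in a minute correction. The proof shows that worthless coalitions can be combined to approach the required flow geometrically fast. It then finds a norm, adapted to all scales of the data at once, in which approaching closely enough forces exact feasibility.

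Several earlier results are close to ours. Theorem 1 adapts Itai's reduction of linear programming to two-commodity flow [11], and only the treatment of ownership is added. For plain maximum flow, an exponential bound as in Theorem 2 follows from the monotone depth bound for matching of Raz and Wigderson [16], whose reduction we use. Fiorini and Pashkovich [8] proved exponential bounds for describing matching polytopes by uncapacitated flows. Neither result applies to ranking by a capacitated network, which recognizes a bipartite perfect matching easily. Linear programming games are closely related to the monotone linear programming gates of de Oliveira Oliveira and Pudlák [6]. Sheshadri [17] has proved exponential bounds for monotone circuits of linear programs when the length of the data is charged. Those bounds concern functions which are hard for linear programs themselves, so they do not separate networks from linear programs.

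The networks treated here include the linear programs with two nonzero entries per column, for which a strongly polynomial algorithm is known [4]. Our bounds concern the size of one network serving all coalitions, and not running time. They are consistent with the P-completeness of maximum flow [9], where the network may be rebuilt for each input.

Section II fixes the terminology. Section III treats two commodities and production nodes. Section IV introduces the staffing game. Section V bounds the networks which reproduce its values, and section VI those which only rank its coalitions. Section VII gives three examples.

## II. Concepts from Game Theory and Network Flows

Let $N$ be a finite set of players. A *game* is a real function $V$ on the subsets of $N$, called coalitions, with $V(\emptyset)=0$. It is *additive* if $V(S)=\sum_{i\in S}V(\{i\})$. Two games are *strategically equivalent* if one is a positive multiple of the other plus an additive game. A game is *totally balanced* if each of its subgames has a nonempty core.

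A *linear programming game* [12] is given by

$$V(S)=\max\Big\{\sum_{i\in S}c^ix^i:\ A^ix^i\le b^i\ \ (i\in S),\ \ \sum_{i\in S}B^ix^i\le 0\Big\},\tag{1}$$

where $x^i$ is the vector of variables belonging to player $i$.

By a *network* we mean a single-commodity network, in the following wide sense. It is a linear maximization problem with real data in $m\ge2$ variables $\phi_e$, called arcs. Its constraints are of three kinds:

- bounds $0\le\phi_e\le u_e$, where $u_e$ may be infinite;
- *node constraints*, which are linear equations or weak inequalities, with each arc occurring in at most two of them;
- $d$ *side constraints*, which are arbitrary linear equations or weak inequalities.

Coefficients and right hand sides are unrestricted, so gains, supplies and multiple terminals are all covered.

Each arc has a set $O_e\subseteq N$ of owners. A coalition $S$ can *use* $e$ if $O_e\subseteq S$, and an arc without owners is *public*. The *value* $W(S)\in[-\infty,+\infty]$ is the optimum when the arcs which $S$ cannot use are set to zero. Clearly $W$ is nondecreasing.

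A network is *private* if every arc has exactly one owner and all node and side constraints are homogeneous equations. Private networks with finite values yield games of the form (1).

We also consider two models outside this class. In both, every arc has exactly one owner. A *two-commodity network* is a directed graph in which each commodity is conserved except at its own source and sink. Each arc has a capacity for the sum of the two flows, and a unit profit, of either sign, for each commodity. In a *network with production nodes*, conservation is replaced at certain nodes by the requirement that the incident flows stand in prescribed proportions.

Logarithms are to base 2. The letters $\kappa,\kappa_0,\kappa_1,\kappa_2$ denote positive absolute constants.

## III. Networks Yielding All Linear Programming Games

**Theorem 1.** Let $V$ be given by (1) with rational data, and suppose that all its values are finite. One can construct in polynomial time a network with production nodes, and a two-commodity network, each of whose games differs from $V$ by an additive game.

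**Proof.** Give each player slack variables for his own constraints and for all the joint ones, and write free variables as differences. The constraints become $x^i\ge0$, $A^ix^i=b^i$ and $\sum_{i\in S}B^ix^i=0$.

Let $\bar x^i$ be an optimal basic solution for $\{i\}$. Substitute $x^i=\bar x^i+z^{i+}-z^{i-}$, with $z^{i+}\ge0$ and $0\le z^{i-}\le\bar x^i$. The game $V_0(S)=V(S)-\sum_{i\in S}V(\{i\})$ then takes the form

$$V_0(S)=\max\{cz:\ Hz=0,\ 0\le z\le u,\ z_e=0\text{ unless the owner of }e\text{ is in }S\}.$$

We may take $H$ integral. By Cramer's rule, the infinite bounds can be replaced by one number of polynomial length which serves for every $S$.

Create a source, a sink, and a conserving node for each row of $H$. All arcs introduced below on behalf of $z_e$ belong to the owner of $z_e$.

For the first construction, represent $z_e$ by a production node, fed from the source by an arc of capacity $u_e$ and profit $c_e$. The node sends $H_{re}z_e$ units to row $r$ if $H_{re}>0$, and draws $|H_{re}|z_e$ units from it if $H_{re}<0$. The resulting game is $V_0$.

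For the second construction we follow Itai [11]. Suppose first that we may form groups of arcs which are required to carry equal flows. Choose $\ell\ge1$ with $|H_{re}|<2^\ell$ for all $r,e$. Variable $z_e$ receives groups $G_0,\dots,G_\ell$. For each $k<\ell$ add a node which is entered from the source by two arcs of $G_k$, and left for the sink by one arc of $G_{k+1}$. If the arcs of $G_0$ carry $z_e$, those of $G_k$ carry $2^kz_e$.

Whenever $2^k$ occurs in the binary expansion of $|H_{re}|$, add an arc to $G_k$. It runs from the source to $r$ if $H_{re}>0$, and from $r$ to the sink otherwise. One arc of $G_0$ has capacity $u_e$ and profit $c_e$. All other arcs have profit zero and a common capacity $L>2^\ell\max_e u_e$. Again the game is $V_0$.

A second commodity now enforces the equalities. Divide each arc into three consecutive pieces. The first keeps the old capacity and the old profit for commodity 1, and the others have capacity $L$. For each group, add connecting arcs of capacity $L$ which string its middle pieces into a path from a second source to a second sink. Impose three requirements:

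- commodity 1 avoids the connecting arcs;
- commodity 2 avoids the outer pieces;
- all middle pieces owned by the coalition are saturated.

Commodity 2 is then constant along each of these paths, so commodity 1 is constant on each group. Conversely, a flow of commodity 1 which is constant on groups can be completed to meet the requirements.

Finally, replace the requirements by a charge $P$ per unit of forbidden flow and a reward $P$ per unit of flow on a middle piece. Up to a constant, this subtracts $P$ times the total violation from the objective. At any vertex of the feasible polytope of any coalition, the violation is zero or at least $2^{-q}$, and the old objective is at most $2^q$ in absolute value, for a polynomially bounded $q$. Zero violation is feasible. Hence for $P=2^{2q+2}$ every optimal vertex meets the requirements. The value of $S$ is $V_0(S)$ plus $PL$ times the number of middle pieces owned by $S$, and this last term is additive. ∎

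## IV. An Economic Example: The Crew Game

There are $T$ projects, each with $n\ge2$ jobs and $n$ machines. For every project, job and machine there is one player, who can do that job on that machine. Thus $|N|=Tn^2$.

Player $i$ works at an intensity $z_i\in[0,1]$. A project must run evenly: the total intensity at each of its jobs and at each of its machines must be the same number, which is the output of the project. Let $V_{n,T}(S)$ be the largest total output $\sum_i z_i/n$ when only members of $S$ work. This is a game of the form (1), with one variable per player and constraint coefficients $0,\pm1$.

A *crew* is a set of $n$ players of one project who match its jobs perfectly with its machines. Call a coalition *winning* if it contains a crew, and *losing* otherwise. By Birkhoff's theorem on doubly stochastic matrices,

$$V_{n,T}(S)\ge1\ \text{ if $S$ is winning},\qquad V_{n,T}(S)=0\ \text{ if $S$ is losing}.$$

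A union of losing coalitions drawn from disjoint sets of projects is losing.

## V. Single-Commodity Networks

We first remove the capacities. A *program of size $M$ and width $D$* is a problem

$$\max\{c\phi:\ A\phi=b,\ \phi\ge0\},$$

with owners assigned to the columns $a_e$, which satisfies two conditions. First, $A$ has at most $M$ rows and at most $M$ columns. Second, at most $D$ rows are declared *special*, the rest being *ordinary*, and every column has at most two nonzero ordinary entries. Any vector with at most two nonzero ordinary entries is called *thin*. We always take $M\ge2$ and $1\le D\le M$. Values of coalitions are defined as for networks.

**Lemma 1.** A network with $m$ arcs and $d$ side constraints, feasible for $N$, can be written as a program of size $4m+d$ and width $d+1$. The program has the same values and an affinely isomorphic feasible set.

**Proof.** Discard the node constraints containing no arc, leaving at most $2m$. Turn the node and side inequalities into equations by public slack variables. The side constraints are the special rows.

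For each finite capacity add a public variable $s_e\ge0$ and an ordinary row $\phi_e+s_e=u_e$. If $\phi_e$ occurs in two node constraints, replace it by $u_e-s_e$ in one of them. The columns of $\phi_e$ and $s_e$ are then thin. ∎

A *circuit* of $A$ is a nonzero vector $z$ with $Az=0$ whose support is a minimal dependent set of columns.

**Lemma 2.** Let $A$ have thin columns and at most $D$ special rows.

(a) Every $z$ with $Az=0$ is a sum of at most $|\mathrm{supp}\,z|$ circuits, each of which agrees in sign with $z$ wherever it is nonzero.

(b) If there are no special rows, a circuit contains at most two columns which have exactly one nonzero entry.

(c) The columns of a circuit $z$ can be ordered $e_1,\dots,e_k$ so that each partial sum $\sum_{l\le i}z_{e_l}a_{e_l}$ has at most $3D+4$ nonzero entries.

**Proof.** Part (a) is the usual conformal decomposition. Change signs of columns so that $z\ge0$. A nonzero nonnegative kernel vector of minimal support inside $\mathrm{supp}\,z$ is a circuit. Subtract the largest multiple of it which keeps $z$ nonnegative, and repeat.

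Let a circuit have $k$ columns, of which $h$ have exactly one nonzero ordinary entry. Suppose that they meet $r$ ordinary rows, and let $\deg u$ count the columns meeting row $u$. Since $Az=0$, each of these degrees is at least 2. The columns have rank $k-1$, so $k-1\le r+D$. Counting nonzero entries gives

$$h+\sum_u(\deg u-2)\le 2k-2r\le 2D+2.$$

With $D=0$ this proves (b). It also shows that at most $2D+2$ rows have degree above 2.

Regard the columns as vertices and the rows of degree 2 as edges. This multigraph has degrees at most 2, so it consists of paths and cycles. List the columns component by component, following each path or cycle. At most two edges leave any initial segment of the list, and in every other row of degree 2 the partial sum vanishes. This leaves at most $D+(2D+2)+2$ nonzero entries. ∎

We use two published results.

**(A)** (Babai, Frankl and Simon [1].) There is a constant $\varepsilon_0>0$ such that the following holds for every sufficiently large square $k$. Let Alice and Bob receive independent, uniformly random subsets $\alpha,\beta$ of $\{1,\dots,k\}$, each of size $\sqrt k$. Any deterministic protocol which decides whether $\alpha\cap\beta=\emptyset$, with error probability at most $\varepsilon_0$, exchanges at least $\kappa_1\sqrt k$ bits on some input.

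**(B)** (Haussler [10], applied to halfspaces.) Fix a probability distribution on $\mathbb R^q$ and $0<\varepsilon<1$. Among the sets $\{f\ge0\}$ with $f$ affine, one can choose at most $(\kappa_2/\varepsilon)^{q+1}$ so that every such set differs from a chosen one on a set of probability at most $\varepsilon$.

The next proposition says that in a small program a losing coalition can obtain half of any gain which is typically available to full crews.

**Proposition 1.** Let $W$ be the sum of the values of at most $M$ programs, each of size $M$ and width $D$, where

$$D\log^2M\le\kappa_0\sqrt n .$$

Let $S$ be a coalition for which all these values are finite, let $J$ be a set of projects, and let $G>0$. Form $x$ by choosing one crew in each project of $J$, uniformly and independently. Suppose that $W(S\cup x)\ge W(S)+G$ with probability at least $1/2$. Then some losing coalition $y$, contained in the projects of $J$, satisfies

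$$W(S\cup y)\ge W(S)+G/2 .$$

**Proof.** Suppose that there is no such $y$. We construct a protocol which contradicts (A). Write the programs as one block diagonal program $(A,b,c)$. Each of its circuits lies in a single block, so Lemma 2(c) applies with the given $D$. Fix an optimal solution $\psi$ for $S$.

*Step 1: finding an absent player.* Let Alice hold an $x$ with $W(S\cup x)\ge W(S)+G$, and let Bob hold a losing $y$ in the projects of $J$. As in Karchmer and Wigderson [14], they look for a member of $x\setminus y$.

The value $W(S\cup y)$ is finite. Bob takes an optimal dual solution $\pi$ for $S\cup y$ and puts $\bar c_e=c_e-\pi a_e$. Then $\bar c_e\le0$ on all columns usable by $S\cup y$, and

$$\sum_e|\bar c_e|\psi_e=\pi b-c\psi=W(S\cup y)-W(S)<G/2.\tag{2}$$

Alice takes a solution $\phi$ for $S\cup x$ with $c\phi\ge c\psi+G$. By Lemma 2(a) she splits $\phi-\psi$ into circuits $z^j$. Put $\gamma_j=\max(cz^j,0)$ and $\Gamma=\sum_j\gamma_j\ge G$. She chooses $z=z^j$ with probability $\gamma_j/\Gamma$, and then $\theta$ uniformly in $(0,\gamma_j]$. With the order of Lemma 2(c), let

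$$F(i)=\sum_{l\le i}\bar c_{e_l}z_{e_l}=\sum_{l\le i}c_{e_l}z_{e_l}-\pi\sum_{l\le i}z_{e_l}a_{e_l}.$$

This sequence starts at 0 and ends at $\gamma_j$. Each term is an affine function, known to Alice, of at most $3D+4$ coordinates of $\pi$.

For the moment, let Alice ask questions of the form "is $F(i)\ge\theta$?" By bisection, $\lceil\log M\rceil$ questions find an $i$ with $F(i-1)<\theta\le F(i)$. The column $e=e_i$ has $\bar c_ez_e>0$.

For a given circuit and column, the values of $\theta$ which can lead to that column lie in an interval of length $|\bar c_ez_e|$. The negative entries $z^j_e$ of a column total at most $\psi_e$ in absolute value. So by (2), the probability of ending at a column with $z_e<0$ is at most

$$\frac1\Gamma\sum_j\ \sum_{e:\,z^j_e<0}|\bar c_e||z^j_e|\le\frac1\Gamma\sum_e|\bar c_e|\psi_e<\frac12 .$$

If $z_e>0$, then $\phi_e>0$ and $\bar c_e>0$. Thus $e$ is usable by $S\cup x$ but not by $S\cup y$. In this case Alice names $e$, and Bob selects the first player of $O_e\setminus(S\cup y)$, who belongs to $x\setminus y$.

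*Step 2: deciding disjointness.* We use the method of Raz and Wigderson [16]. Let $k$ be the largest square with $2k+1\le n$. In a model project, label jobs $\ell_0,\ell_i,\ell_i'$ and machines $r_0,r_i,r_i'$ for $1\le i\le k$.

Given $\alpha$, Alice forms a crew containing $(\ell_0,r_0)$. It contains $(\ell_i,r_i)$ and $(\ell_i',r_i')$ for $i\notin\alpha$, and $(\ell_i,r_i')$ and $(\ell_i',r_i)$ for $i\in\alpha$. The unlabeled jobs and machines are matched in a fixed way.

Given $\beta$, Bob puts $X=\{\ell_0\}\cup\{\ell_i:i\in\beta\}$ and $Y=\{r_i:i\in\beta\}$. He takes all players except those with job in $X$ and machine outside $Y$. This coalition is losing, since $|X|>|Y|$. The members of Alice's crew absent from it are $(\ell_0,r_0)$, whom we call *marked*, and the players $(\ell_i,r_i')$ with $i\in\alpha\cap\beta$.

Copy this configuration into every project of $J$. In each copy, permute the jobs and the machines by independent uniform permutations known to both parties. This produces $x$ and $y$, and for each $\alpha$ the coalition $x$ has the distribution in the statement. Run Step 1 with fresh coins, Alice giving up if her $x$ does not achieve the gain $G$. With probability at least $1/4$, Bob obtains a member of $x\setminus y$. He declares an intersection exactly when he obtains an unmarked one.

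If $\alpha\cap\beta=\emptyset$, he never does so. Suppose that $\alpha\cap\beta\ne\emptyset$. Exchanging the jobs and the machines of two absent crew members in one project preserves both $x$ and $y$. Hence, conditionally on $x$, $y$ and the coins of Step 1, the marked player of each project is uniform among its $1+|\alpha\cap\beta|\ge2$ absent crew members. Bob therefore detects the intersection with probability at least $1/8$.

A constant number of repetitions brings the error below $\varepsilon_0/2$. Fix all coins and permutations so that this bound holds on average over the inputs of (A). Alice now asks at most $Q=O(\log M)$ questions.

*Step 3: replacing questions by bits.* The idea of this step appears in Kremer, Nisan and Ron [15]. Since $\alpha$ and $\beta$ are independent, they remain independent conditionally on any transcript of a deterministic protocol. Both parties know the conditional distribution of $\beta$.

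To ask a question, Alice names the at most $3D+4$ relevant coordinates of $\pi$. Both parties apply (B), with $\varepsilon=\varepsilon_0/(2Q)$, to the conditional distribution of these coordinates. Alice names a chosen set close to her halfspace, and Bob says whether his point lies in it. Given $\alpha$ and the transcript so far, his answer is wrong with probability at most $\varepsilon$. The total error is therefore at most $\varepsilon_0$.

Each question costs $O(D\log M)$ bits, so the protocol uses $O(D\log^2M)$ bits. For small enough $\kappa_0$, the hypothesis forces $n$ to be large and this contradicts (A). ∎

**Theorem 2.** Consider a network with $m$ arcs and $d$ side constraints. Suppose either that $|W(S)-V_{n,T}(S)|<1/6$ for all $S\subseteq N$, or that the network is private and $W$ is strategically equivalent to $V_{n,T}$. Then

$$(d+1)\log^2(m+d)\ge\kappa\sqrt n .$$

**Proof.** In the first case, $W(S)-W(\emptyset)$ exceeds $2/3$ on winning coalitions and is below $1/3$ on losing ones. Apply Lemma 1, and Proposition 1 with $S=\emptyset$, one project, and $G=2/3$.

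In the second case, the additive term equals $W(\{i\})$ at player $i$, because $V_{n,T}(\{i\})=0$. Let $\psi$ be the sum of optimal flows for the single players. Replace each arc by a copy of capacity $u_e-\psi_e$, and a copy of capacity $\psi_e$ with all coefficients negated. The new network has value $W(S)-\sum_{i\in S}W(\{i\})$, which is a positive multiple of $V_{n,T}(S)$. Rescale the profits and use the first case. ∎

## VI. Networks Which Only Rank the Coalitions

Say that a network *separates* the crew game if $W(S)>W(S')$ whenever $S$ is winning and $S'$ is losing.

By applying Proposition 1 to fresh projects, we can repeatedly halve the distance from a losing coalition to the winning level. This alone gives no contradiction, since the margin may be arbitrarily small. We need a measure of distance for which a bounded number of halvings is enough, whatever the data.

The following lemma is related to lower bounds for two-query locally decodable codes [7]. Its proof grows sets in an expanding subgraph along randomly drawn colors, a method used for rainbow subgraphs by Tomon [18], among others. Put

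$$\tau=128(D+3)\log^2M,\qquad s=\lfloor4\tau^2\rfloor+1 .$$

**Lemma 3.** Let there be at most $D$ special rows, and let $I$ be a set of $k$ ordinary rows, with $1\le k\le M$. Let $H_1,\dots,H_s$ be families of thin vectors. Suppose that within each family the ordinary supports are nonempty, pairwise disjoint and contained in $I$. Call a member of $H_j$ *redundant* if it is a linear combination, with coefficients in $[-1,1]$, of members of the other families. Then at most $sk/32$ members in all are not redundant.

**Proof.** Nonredundant vectors taken from distinct families are linearly independent. Indeed, in a dependence among vectors from distinct families, the one with the largest absolute coefficient is redundant.

In particular, at most $D+1$ nonredundant vectors have a given single row as their ordinary support. These number at most $(D+1)k\le sk/64$ in all.

Suppose that more than $sk/64$ nonredundant vectors have two ordinary entries. Regard them as the edges of a multigraph on $I$, colored by their families. Each color is a matching. Write $e(C)$ for the number of edges inside a set $C$. Choose $C$, with $|C|\ge2$, to maximize

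$$\rho=\frac{e(C)}{|C|\log|C|}.$$

Then $\rho\ge s/(64\log M)$. If $X\subset C$ and $1\le|X|\le|C|/2$, maximality shows that the number of edges between $X$ and $C\setminus X$ is at least

$$\rho\big(|C|\log|C|-|X|\log|X|-|C\setminus X|\log|C\setminus X|\big)\ge\rho|X| .$$

Fix a root $v\in C$. A *run* starts from $X=\{v\}$. At each step it draws a uniform color, and adds to $X$ all vertices of $C$ joined to $X$ in that color. It stops when $|X|>|C|/2$.

The number $\xi$ of vertices added in a step is at most $|X|$, and its expectation is at least $\rho|X|/s$. Since $\log(1+\xi/|X|)\ge\xi/|X|$, each step raises $\log|X|$ by at least $\rho/s$ in expectation. As $\log|X|\le\log M$, the expected length of a run is at most $64\log^2M$.

Perform $2(D+3)$ runs. Their expected total length is at most $\tau$, so it exceeds $2\tau$ with probability at most $1/2$. The first $\lfloor2\tau\rfloor$ draws contain a repetition with probability at most $2\tau^2/s<1/2$. Hence there is an outcome in which all colors drawn are distinct.

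Each run reaches at least half of $C\setminus\{v\}$, so some $u\ne v$ is reached in $D+3$ runs. Each of these gives a path from $v$ to $u$ using at most one edge from each step. The $D+3$ paths are edge-disjoint, and all their edges have different colors.

Their union is connected and its cycle space has dimension at least $D+2$. If it has $w$ vertices, it thus has at least $w+D+1$ edges. The corresponding vectors lie in a space of dimension at most $w+D$, which contradicts their independence. ∎

Now fix a program $(A,b)$ of size $M$ and width $D$, and a finite nonempty collection of solutions $\phi^\omega\ge0$, $A\phi^\omega=b$, indexed by $\omega\in\Omega$. For $U=(\omega_1,\dots,\omega_t)$ put

$$\phi^U=\phi^{\omega_1}+\dots+\phi^{\omega_t},\qquad Z(U)=\{A\eta:\ |\eta_e|\le\phi^U_e\text{ for all }e\}.$$

The set $Z(U)$ is convex and symmetric, and it contains $b$. It describes the changes in the right hand side which the sampled solutions can absorb. We show that $b$ splits into thin pieces, fixed in advance, which a small random sample can absorb after scaling.

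**Proposition 2.** There are thin vectors $g_1,\dots,g_p$, with $1\le p\le M+1$ and $b=\sum_ig_i$, and numbers $t=O(D^2\log^5M)$ and $1\le R\le2^{O(\log^2M)}$, with the following property. If $U$ consists of $t$ independent uniform elements of $\Omega$, then with probability at least $9/10$ every $g_i$ lies in $R\,Z(U)$.

**Proof.** We choose the vectors in stages. Suppose that $g_1,\dots,g_p$ have been chosen, starting from $p=0$. Let $b'=b-\sum_ig_i$, let $I$ be its ordinary support, and let $k=|I|$. Each new vector will remove a row from $I$, and no row will enter, so $p+k\le M$ throughout. Assume that $k\ge1$.

*Thin vectors from one solution.* Fix $\omega$. Form a matrix from the ordinary parts of the columns $a_e$ and $-g_i$, together with a column $-b'_u\mathbf 1_u$ for each $u\in I$, where $\mathbf 1_u$ is a unit vector. It has at most $2M$ columns. Giving these three kinds of columns the weights $\phi^\omega_e$, 1 and 1 yields a nonnegative kernel vector. Split it into circuits by Lemma 2(a).

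For each $u\in I$, some circuit has weight at least $1/(2M)$ on $-b'_u\mathbf 1_u$. Scale it so that this weight is 1. By Lemma 2(b), it contains at most one other column $-b'_v\mathbf 1_v$. Apply its weights to the full columns $a_e$ and $-g_i$, special rows included. We obtain a vector

$$h_u=A\eta-\sum_i\lambda_ig_i,\qquad 0\le\eta\le2M\phi^\omega,\quad0\le\lambda_i\le2M .$$

Its entry in row $u$ is $b'_u$. It has at most one further nonzero ordinary entry, in a row of $I$ which we call the partner of $u$.

*Making the supports disjoint.* Color the rows black or white at random, and keep the black rows whose partner, if any, is white. For some coloring at least $k/4$ rows are kept. Among the kept rows with a common partner $v$, form as many disjoint pairs as possible. For a pair $u,u'$ with $|(h_u)_v|\le|(h_{u'})_v|$, replace the two vectors by

$$h_u-\frac{(h_u)_v}{(h_{u'})_v}\,h_{u'},$$

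whose ordinary support is $\{u,u'\}$. Retain $h_u$ for each kept row which is not paired.

We get a family $H(\omega)$ of between $k/8$ and $k$ thin vectors, with disjoint nonempty ordinary supports in $I$. Each member agrees with $b'$ in some row of $I$, and has the form

$$A\eta-\sum_i\lambda_ig_i,\qquad|\eta|\le4M\phi^\omega,\quad|\lambda_i|\le4M.\tag{3}$$

*Choosing the new vectors.* Apply Lemma 3 to the families of $s$ independent uniform elements of $\Omega$. By symmetry, the expected number of nonredundant members of the first family is at most $k/32$. Fix a value $\omega_0$ of the first element for which the conditional expectation is at most $k/32$.

At most $k/16$ members of $H(\omega_0)$ are nonredundant with conditional probability $1/2$ or more. Add all the other members, at least $k/16$ in number, to the list of the $g_i$. Their ordinary supports are disjoint, so each cancels an entry of $b'$. Thus $|I|$ falls to at most $15k/16$.

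After $O(\log M)$ stages, $b'$ has no ordinary entries. It is then thin, and we take it as the last vector.

*The probability bound.* Let $U$ consist of $\lceil\log10M\rceil$ batches of $s-1$ elements each, so that $t=O(D^2\log^5M)$. Consider a vector chosen at some stage, and the families $H(\omega)$ of that stage. For each batch, with probability at least $1/2$ the vector is a combination of members of the families of that batch, with coefficients in $[-1,1]$. All batches fail with probability at most $1/(10M)$. So with probability at least $9/10$, every vector chosen during the stages has such a representation.

Suppose that this happens, and that the vectors of the first $\ell$ stages lie in $R_\ell Z(U)$, where $R_0=1$. By (3), the vectors of the next stage lie in $R_{\ell+1}Z(U)$, where

$$R_{\ell+1}=sM\cdot4M(1+MR_\ell).$$

Since $D\le M$, we have $s\le M^{O(1)}$. After $O(\log M)$ stages, $R_\ell\le2^{O(\log^2M)}$. The last vector is $b$ minus the others, so it lies in $(1+MR_\ell)Z(U)$. ∎

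We can now prove the main theorem.

**Theorem 3.** If a network with $m$ arcs and $d$ side constraints separates the crew game $V_{n,T}$, then

$$d+\log m\ \ge\ \kappa\,\min\{n^{1/6},\,T^{1/16}\}.$$

In particular, for $T=n^3$ the game has $\nu=n^5$ players, and $d+\log m\ge\kappa\,\nu^{1/30}$.

**Proof.** Choose a real number $K$ such that $W(S)\ge K$ exactly for the winning coalitions. Add the side constraint that the objective be at least $K$, and apply Lemma 1. This gives $(A,b)$ of size $M=4m+d+1$ and width $D=d+2$. Let $\mathrm{cone}(S)$ be the cone generated by the columns usable by $S$. Then

$$b\in\mathrm{cone}(S)\iff S\text{ is winning}.\tag{4}$$

Let $\Omega$ be the set of all crews. For each crew $\omega$, choose a solution $\phi^\omega$ which it can use. Take $g_1,\dots,g_p$, $t$ and $R$ from Proposition 2, and put $\delta=1/(Rt)$. Define

$$\Phi(S)=\sum_{i=1}^p\ \sum_{\sigma=\pm1}\ \min\Big\{\|\lambda\|_1:\ b+\sigma\delta g_i-\sum_j\lambda_jg_j\in\mathrm{cone}(S)\Big\}.$$

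This function has four properties.

(i) *$\Phi(S)\le2p(p+1)$ for every $S$.* This holds because $b=\sum_jg_j$, $\delta\le1$ and $0\in\mathrm{cone}(S)$.

(ii) *$-\Phi$ is the sum of the values of at most $4M$ programs of size $4M$ and width $D$.* Each is obtained by appending to $A$ the thin public columns $\pm g_j$, with profit $-1$, and giving the old columns profit zero.

(iii) *If $x$ is the union of $t$ independent uniform crews, then $\Phi(x)=0$ with probability at least $9/10$.* Indeed, suppose that $g_i=A\eta$ with $|\eta|\le R\phi^U$. Then $\phi^U/t+\sigma\delta\eta$ is nonnegative, is usable by $x$, and has image $b+\sigma\delta g_i$.

(iv) *If $\Phi(S)<\delta$, then $S$ is winning.* Otherwise, by (4) and Farkas' lemma, some $\pi$ is nonpositive on $\mathrm{cone}(S)$ and has $\pi b>0$. Choose $i$ and $\sigma$ so that $\mu=\sigma\pi g_i$ equals $\max_j|\pi g_j|$. Let $\lambda$ attain the corresponding minimum. Then

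$$0\ \ge\ \pi\Big(b+\sigma\delta g_i-\sum_j\lambda_jg_j\Big)\ \ge\ \pi b+(\delta-\|\lambda\|_1)\mu\ >\ 0,$$

which is impossible.

Let $r$ be the least integer with $2p(p+1)2^{-r}<\delta$. Then $r=O(\log^2M)$, whatever the numbers in the network. We claim that the following inequalities cannot both hold:

$$D\log^2(4M)\le\kappa_0\sqrt n,\qquad 10\,r\,t^2\le T.\tag{5}$$

Suppose that they do. Starting from $S=\emptyset$, we enlarge a losing coalition in rounds, for as long as $\Phi(S)\ge\delta$. Each round uses $t$ new projects and at least halves $\Phi$. By (i), at most $r$ rounds are needed.

To carry out a round, draw $t$ independent uniform crews. The probability that two of them share a project, or that one lies in a project already used, is at most $rt^2/T\le1/10$. Combine this with (iii) and condition on the sequence of projects. We find a set $J$ of $t$ unused projects such that uniform crews in $J$ give $\Phi(x)=0$, and hence $\Phi(S\cup x)=0$, with probability at least $4/5$.

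By (ii), Proposition 1 applies to $-\Phi$ with $G=\Phi(S)$. It gives a losing $y$ in the projects of $J$ with $\Phi(S\cup y)\le\Phi(S)/2$. These projects are new, so $S\cup y$ is still losing. This completes the round.

We end with a losing $S$ for which $\Phi(S)<\delta$, contrary to (iv). So one of the inequalities (5) fails.

Put $\Lambda=d+\log m\ge1$. Both $D$ and $\log M$ are $O(\Lambda)$. The left sides in (5) are therefore $O(\Lambda^3)$ and $O(D^4\log^{12}M)=O(\Lambda^{16})$ respectively. Hence $\Lambda=\Omega(n^{1/6})$ or $\Lambda=\Omega(T^{1/16})$. ∎

**Remark 1.** The exponents have not been optimized. Some polynomial limit on the number of side constraints is necessary, since the crew game is itself a network with $Tn^2$ arcs and fewer than $2Tn$ side constraints.

**Remark 2.** Proposition 2 makes no reference to crews or to ownership. It holds for any finite nonempty set of feasible solutions of a program with thin columns, and its constants do not depend on the coefficients.

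## VII. Examples

**Example 1.** Join a source to every job, and every machine to a sink, by public unit arcs. Let each player own a unit arc from his job to his machine. The maximum flow equals $Tn$ exactly when the coalition can staff *every* project. For $T=1$ this small network separates the crew game, so Theorem 3 must depend on $T$.

Now take $T=n^3$ and ask whether the coalition can staff *at least one* project. By Theorem 3, a network without side constraints which answers this question needs $2^{\Omega(n^{1/6})}$ arcs. Thus threshold network flow games [2], even with public arcs, are not closed under polynomially many unions at polynomial cost. Linear programs, by contrast, express unions of polytopes concisely [3].

**Example 2.** The additive game in Theorem 1 cannot be dispensed with for two commodities. Suppose that a two-commodity network with $m$ arcs generates $V=V_{n,1}$ exactly. Give each commodity its own copy of the graph, with the full capacities. This is a single-commodity network with $2m$ arcs.

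Any pair of flows in the two copies becomes jointly feasible when halved, so the value $W$ of this network satisfies $V\le W\le2V$. It vanishes on losing coalitions and is at least 1 on winning ones. Lemma 1 and Proposition 1 give $m\ge2^{\Omega(n^{1/4})}$. Subtracting an additive game merely translates the core, yet it can increase the size of the smallest two-commodity network exponentially.

**Example 3.** The convex hull of the $n\times n$ permutation matrices is the feasible set of a network with $n^2$ arcs. Let $P_n$ be obtained from it by adding one vertex, the zero matrix. Apart from equations, $P_n$ is described by $n^2+1$ inequalities.

Suppose that $P_n$ is an affine image of the feasible set of a network with $m$ arcs and $d$ side constraints. In other words, the network is an extended formulation of $P_n$ [5]. Pass to the program of Lemma 1. Each coordinate $z_i$ of the image has minimum zero on the feasible set. By duality it equals $\sum_e\mu_{ie}\phi_e$ there, for some $\mu_{ie}\ge0$.

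Let the owners of $e$ be those $i$ with $\mu_{ie}>0$, and maximize $\sum_iz_i/n$. A coalition can produce exactly the points of $P_n$ supported on it. Its value is therefore 1 if it is winning and 0 otherwise. Proposition 1 gives

$$(d+1)\log^2(m+d)=\Omega(\sqrt n).$$

Thus adding a single vertex to a flow polytope with $n^2$ arcs can force every flow formulation without side constraints to have $2^{\Omega(n^{1/4})}$ arcs, even when capacities and gains are allowed.
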